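\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath, xspace}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\axiom}[1]{\texttt{#1}\xspace}
\newcommand{\ADD}{\axiom{Additivity}}
\newcommand{\DUM}{\axiom{Dummy}}
\newcommand{\ASI}{\axiom{Affine Scale Invariance}}
\newcommand{\CON}{\axiom{Conditional Nonnegativity}}
\newcommand{\ANON}{\axiom{Anonymity}}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Incentives Single Out Aumann-Shapley Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

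\begin{abstract}
We study attribution methods as pay schemes. Each agent controls some observable variables of a characteristic function and bears a private cost. In every period its pay is adjusted by the attribution to its variables of the change since the previous period. Call a method \emph{efficient} for an assignment of variables to agents if every Nash equilibrium converges to the welfare optimum whenever welfare is smooth and strictly concave and the action sets are compact and convex. We prove three results about methods that satisfy \DUM, \ADD, \CON, and \ASI, the last for all coordinatewise affine maps. First, a method is efficient if a directed graph on the agents, read off from its attributions on cubic polynomials, is acyclic. For methods that treat each agent's variables symmetrically, this condition is also necessary. Second, with at least four variables, the Aumann-Shapley method (Integrated Gradients) is the only anonymous method that is efficient for every assignment. Third, with at least eighteen variables, even a non-anonymous method that is efficient for every assignment must agree with Aumann-Shapley on all functions that omit a fixed set of at most fifteen variables. The inefficient equilibria are pure and work for all discount factors; we do not claim that they are subgame perfect.
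\end{abstract}

\maketitle

\section{Introduction}

\subsection{Attribution as a pay scheme}

An \emph{attribution method} assigns to a function $f \in C^1(\RR^n)$, an initial point $r$, and a final point $s$ numbers $z_1(r,s,f), \ldots, z_n(r,s,f)$ whose sum is $f(s) - f(r)$. The condition on the sum is called \emph{completeness}. Sun and Sundararajan~\cite{SuSu} proved that five natural axioms leave exactly one method when $f$ is a multilinear function plus an additively separable one. They also proved that on any other sufficiently smooth $f$, two methods satisfying these axioms disagree for some $r$ and $s$. This left open which method should be used for a general function.

Their opening example suggests a way to decide. There, the attributions from one quarter to the next are used to set the bonuses of a firm's departments. Departments paid in this way will respond to the method, so we may ask which methods lead them to the best outcome.

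\begin{example} \label{ex:plants}
A firm has two plants. Each chooses two inputs subject to a joint constraint, and revenue is a function $f$ of all four inputs. Headquarters knows $f$ and sees the inputs, but it does not know the plants' costs. Every quarter it changes each plant's budget by the total attribution to that plant's inputs. We will see that if welfare is strictly concave, the Aumann-Shapley method drives the plants to the optimum in every equilibrium. For every other method satisfying the five axioms, there is such a firm in which the plants circle forever among the worst feasible plans.
\end{example}

Formally, fix a partition of the variables into blocks $B_1, \ldots, B_m$, one for each agent. Agent $k$ chooses $x_k$ from a nonempty compact convex set $X_k \subset \RR^{B_k}$ and bears a cost $c_k(x_k)$, where $c_k$ is $C^1$. Let $X = \prod_k X_k$, and let $\widehat X$ be the smallest coordinate box containing $X$. The sets $X_k$, the function $f$, and the costs form an \emph{economy}, whose \emph{welfare} is
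\[
W(x) = f(x) - \sum_k c_k(x_k).
\]
The economy is \emph{concave} if $W$ is strictly concave on $\widehat X$. The costs may be random with any joint distribution, provided that their gradients are uniformly bounded on $\widehat X$. In that case, assumptions on $W$ are to hold almost surely.

Play starts from a profile $x^0 \in X$ and payments $w^0_k$ that sum to $f(x^0)$. In each period $t \geq 1$ the agents choose their actions $x^t_k$ simultaneously, and agent $k$ is paid
\begin{equation} \label{pay}
w_k^t = w_k^{t-1} + Z_k(x^{t-1}, x^t, f), \qquad \text{where } Z_k = \sum_{i \in B_k} z_i.
\end{equation}
By completeness, the payments sum to $f(x^t)$ in every period. The rule uses no information about costs or discount factors.

Agent $k$ knows $f$ and $c_k$, observes past actions, and has perfect recall. It may also receive arbitrary private or public signals, and it may randomize. Its discount factor is $\delta_k \in [0,1)$.

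\begin{define}
A strategy profile is an \emph{equilibrium} if, for all $k$ and $t$, agent $k$ cannot increase
\[
\EE \sum_{\tau \geq t} \delta_k^{\tau - t} \big(w_k^\tau - c_k(x_k^\tau)\big)
\]
by changing its strategy from period $t$ onward. The method $z$ is \emph{efficient} for the partition if in every concave economy, for all starting points, discount factors, and signals, $x^t$ converges almost surely to the maximizer of $W$ on $X$ in every equilibrium.
\end{define}

When all $\delta_k > 0$, this is ordinary Nash equilibrium. An agent with $\delta_k = 0$ plays a one-period best reply in each period.

\subsection{Axioms and methods} \label{axioms}

We use the axioms of \cite{SuSu}.

\begin{itemize}
\item \DUM: If $f$ does not depend on $x_i$, then $z_i(r,s,f) = 0$.
\item \ADD: $z(r,s,f+g) = z(r,s,f) + z(r,s,g)$.
\item \CON: If $f$ is non-decreasing in $x_i$ on the box $[r,s]$, then $z_i(r,s,f) \geq 0$ when $s_i \geq r_i$ and $z_i(r,s,f) \leq 0$ when $s_i \leq r_i$.
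\item \ASI: $z(Tr,Ts,f) = z(r,s,f \circ T)$ for every map $T(x) = (a_1x_1 + b_1, \ldots, a_nx_n + b_n)$.
\item \ANON: Permuting the variables in $r$, $s$, and $f$ permutes the attributions in the same way.
\end{itemize}

Our form of \ASI is stronger than the one in \cite{SuSu}, which is stated for positive slopes. We allow negative slopes, as in \cite{LR}. We also allow zero slopes, so that the method does not change when some variables stand still. All the affine path methods of \cite{SuSu} satisfy this form.

We call a method \emph{admissible} if it satisfies the first four axioms. It is \emph{block-symmetric} if it satisfies \ANON for those permutations which map each block to itself.

The \emph{Aumann-Shapley} method~\cite{AS}, known in machine learning as Integrated Gradients~\cite{STY}, is
\[
z_i(r,s,f) = (s_i - r_i) \int_0^1 \partial_i f\big(r + \theta(s-r)\big)\, d\theta.
\]
The \emph{Shapley-Shubik} method moves the variables from $r$ to $s$ one at a time in a uniformly random order, and gives each variable the expected change in $f$ on its turn. Both are admissible and anonymous.

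\subsection{Statement of results}

Whether a method is efficient turns out to depend on finitely many of its values.

\begin{define} \label{def:graph}
A \emph{witness} for $z$ is a triple $(i,i';h)$ of distinct variables such that
\[
z_h\big(0, \one, (x_i - x_{i'})^2 x_h\big) > 0.
\]
The \emph{graph} of $z$ for a partition has the agents as its vertices. It has an arc $k \to l$, for $k \neq l$, if some witness has $i, i' \in B_k$ and $h \in B_l$.
\end{define}

Our central result is a criterion for efficiency. An admissible method is efficient for a partition if its graph is acyclic (Theorem~\ref{acyclic}). If the method is block-symmetric and its graph has a directed cycle, then there is a concave economy with an equilibrium in which welfare stays at its \emph{minimum} forever (Theorem~\ref{cyclic}). The same economy and strategies work for all discount factors. Thus a block-symmetric admissible method is efficient exactly when its graph is acyclic.

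The criterion selects one method for all $C^1$ functions. For $n \geq 4$, the Aumann-Shapley method is the only admissible anonymous method that is efficient for every partition (Theorem~\ref{unique}). The bound on $n$ is sharp. For $n \geq 10$, the conclusion holds even if efficiency is required only for cubic polynomials and action sets that are boxes (Theorem~\ref{cubic}).

Efficiency also nearly replaces \ANON. For $n \geq 18$, an admissible method that is efficient for every partition agrees with Aumann-Shapley on all functions that do not involve a fixed set of at most fifteen variables (Theorem~\ref{noanon}). One exceptional variable can really occur.

These results concern the limit of play; we give no rate and no bound on discounted welfare. For patient agents, our inefficient equilibria rely on threats that we do not show to be credible. We do not prove that equilibria always exist. With commonly known costs, positive discount factors, and public randomization, they exist by \cite{HRR}.

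\subsection{Relation to earlier work}

\subsubsection{Axiomatizations}
Billera and Heath~\cite{BH} and Mirman and Tauman~\cite{MT} characterize the Aumann-Shapley method by prescribing its value on functions of a sum of variables. Young~\cite{Young} uses a monotonicity axiom, and Sprumont~\cite{Spr} characterizes a discrete version by immunity to merging and splitting. Lundstrom and Razaviyayn~\cite{LR} give four characterizations in the attribution setting. Each of these adds a condition on the attributions themselves, whereas ours is a condition on equilibrium outcomes. Closest in spirit is the theorem of Gopalakrishnan, Marden, and Wierman~\cite{GMW} that guaranteed existence of pure equilibria in finite cost sharing games singles out generalized weighted Shapley values.

\subsubsection{Efficiency with a balanced budget}
Static sharing rules that balance the budget generally have inefficient equilibria \cite{Hol, Mou}. Efficient budget-balanced dynamic mechanisms are constructed in \cite{AtSe, Cso, CG}, for a designer who knows the costs or the distribution of types. Rewarding the change in surplus from one period to the next goes back to the scheme of Sappington and Sibley~\cite{SaSi} for a single regulated firm, and sharing the gain from each step among several agents appears in the planning procedure of Dr\`eze and de la Vall\'ee Poussin~\cite{DVP}.

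\subsubsection{Techniques}
Lemma~\ref{vanish} uses the idea that continuation values must vanish when each agent can secure the status quo and total gains are bounded. Arguments of this kind appear in \cite{HR, Ost, GLT}. The use of completeness to make the objective a Lyapunov function is familiar from discrete gradient methods~\cite{ERRS}. Our cycles recall Powell's examples for coordinate descent~\cite{Pow}, although here the objective is strictly concave and the cycle is sustained by transfers.

\subsection{Notations}

The letters $i, i', h$ index variables and $k, l$ index agents, so that $x_i$ is a number and $x_k \in \RR^{B_k}$. We write $x_{-k}$ for the actions of the other agents and $\nabla_k$ for the gradient in $x_k$. We write $u \odot v$ for the coordinatewise product, $\one$ for $(1,\ldots,1)$, $[r,s]$ for the box with opposite corners $r$ and $s$, and $q_+$ for $\max(q,0)$.

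\section{Admissible methods and their graphs}

From now on, $z$ is admissible. We begin with a standard representation; see \cite{FM} for the cost sharing version. A proof is in Appendix~\ref{technical}.

\begin{lemma} \label{measures}
There are unique probability measures $\mu_1, \ldots, \mu_n$ on $[0,1]^n$ such that
\begin{equation} \label{rep}
z_i(r,s,f) = (s_i - r_i) \int \partial_i f\big(r + u \odot (s-r)\big)\, d\mu_i(u).
\end{equation}
Under $\mu_i$, the coordinate $u_i$ is uniform. If $z$ respects a permutation $\pi$ of the variables, then $\pi$ carries $\mu_i$ to $\mu_{\pi(i)}$.
\end{lemma}

Two consequences will be used constantly. An agent that does not move receives zero. Also, if a function depends only on $x_k$, or if only agent $k$ moves, then agent $k$ receives the whole change. In particular, the \emph{increment}
\[
g_k^t := Z_k(x^{t-1}, x^t, W)
\]
is the change in $w_k - c_k(x_k)$ in period $t$. Hence
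\begin{equation} \label{increments}
(1 - \delta_k) \sum_{\tau \geq t} \delta_k^{\tau - t} \big(w_k^\tau - c_k(x_k^\tau)\big) = w_k^{t-1} - c_k(x_k^{t-1}) + \sum_{\tau \geq t} \delta_k^{\tau - t} g_k^\tau,
\end{equation}
so each agent maximizes the discounted sum of its increments.

By (\ref{rep}), the number in Definition~\ref{def:graph} is $\int (u_i - u_{i'})^2\, d\mu_h$. So $(i,i';h)$ is a witness exactly when $\mu_h(u_i \neq u_{i'}) > 0$. Informally, $k \to l$ means that the method evaluates the move of agent $l$ at points which lie off the segment traveled by agent $k$.

\begin{example} \label{ex:graphs}
The Aumann-Shapley method has no witnesses. For the Shapley-Shubik method every triple is a witness, with value $1/3$. Owen's method~\cite{Owen} orders the blocks at random and then orders the variables within each block at random; its graph for that partition has no arcs. Finally, consider the method that moves the first variable to its final value and then moves all others along a straight line. Every arc of its graph leaves the block containing the first variable, so its graph is acyclic for every partition.
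\end{example}

\begin{lemma} \label{nowitness}
Let $I$ be a set of at least three variables that contains no witness. Then $z$ agrees with the Aumann-Shapley method on all functions of the variables in $I$.
\end{lemma}
\begin{proof}
Take distinct $i, i', h \in I$ and let $P = (x_i - x_h)^2 (x_h - x_{i'})$, which vanishes at $0$ and at $\one$. Under each of $\mu_i$, $\mu_{i'}$, $\mu_h$, the other two of these three coordinates agree almost everywhere. Thus $\partial_i P = 0$ almost everywhere for $\mu_i$, $\partial_{i'} P = 0$ almost everywhere for $\mu_{i'}$, and $\partial_h P = 3(u_i - u_h)^2$ almost everywhere for $\mu_h$. Completeness gives $\int (u_i - u_h)^2\, d\mu_h = 0$. Hence under $\mu_h$ all coordinates in $I$ equal the uniform variable $u_h$, and (\ref{rep}) is the Aumann-Shapley formula.
\end{proof}

The next lemma explains the role of the arcs. It compares an agent's attribution with what it would get by moving only half as far. Define
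\[
\psi_k(r,s) = 2 Z_k\Big(r, \big(\tfrac{r_k + s_k}{2}, s_{-k}\big), W\Big) - Z_k(r,s,W).
\]

\begin{lemma} \label{halving}
Suppose that $W$ is strictly concave in $x_k$ on $\widehat X$. If $r, s \in X$ satisfy $s_k \neq r_k$ and $s_l = r_l$ whenever $k \to l$, then $\psi_k(r,s) > 0$.
\end{lemma}
\begin{proof}
Let $\Delta = s - r$ and fix $i \in B_k$. Set
\[
F(u) = W(r + u \odot \Delta) \quad \text{and} \quad \widetilde F(u) = W(r_k + u_i \Delta_k,\; r_{-k} + u_{-k} \odot \Delta_{-k}).
\]
Let $h \in B_l$ with $l \neq k$. If $k \to l$, then $\partial_h F = \partial_h \widetilde F = 0$. Otherwise the coordinates of $u$ in $B_k$ agree $\mu_h$-almost everywhere, so that $\partial_h F = \partial_h \widetilde F$ almost everywhere. In both cases $z_h(0,\one,F) = z_h(0,\one,\widetilde F)$. The two functions agree at $0$ and at $\one$, so completeness and \DUM give
\[
Z_k(r,s,W) = z_i(0,\one,\widetilde F) = \int \Delta_k \cdot \nabla_k W(r_k + u_i \Delta_k,\; r_{-k} + u_{-k} \odot \Delta_{-k})\, d\mu_i(u).
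\]
The same formula holds with $\Delta_k/2$ in place of $\Delta_k$. Abbreviating the second argument of $W$ by $p$, we get
\[
\psi_k(r,s) = \int \Delta_k \cdot \Big[\nabla_k W\big(r_k + \tfrac12 u_i \Delta_k, p\big) - \nabla_k W(r_k + u_i \Delta_k, p)\Big] d\mu_i(u).
\]
By strict concavity the integrand is positive when $u_i > 0$, which holds almost everywhere.
\end{proof}

\section{Methods with an acyclic graph}

Fix an equilibrium. Let $\FF_k^t$ be the information of agent $k$ once it has chosen $x_k^t$ but before it sees $x_{-k}^t$. These $\sigma$-algebras increase with $t$. The increments are uniformly bounded, so we may define
\[
V_k^t = \EE\Big[\sum_{\tau \geq t} \delta_k^{\tau - t} g_k^\tau \,\Big|\, \FF_k^t\Big], \qquad \text{so that} \qquad \EE[g_k^t \mid \FF_k^t] = V_k^t - \delta_k \EE[V_k^{t+1} \mid \FF_k^t].
\]

\begin{lemma} \label{vanish}
For every $\FF_k^t$-measurable $y$ with values in $X_k$, almost surely
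\begin{equation} \label{stop}
V_k^t \geq \EE\big[Z_k\big(x^{t-1}, (y, x_{-k}^t), W\big) \,\big|\, \FF_k^t\big].
\end{equation}
Moreover, $V_k^t \geq 0$ and $\sum_t \EE V_k^t < \infty$.
\end{lemma}
\begin{proof}
On the event where (\ref{stop}) fails, let agent $k$ play $y$ in period $t$ and in all later periods. The others' actions in period $t$ are unaffected, and its later increments are zero whatever they do. By (\ref{increments}), this is a profitable deviation unless the event is null. Taking $y = x_k^{t-1}$ gives $V_k^t \geq 0$.

Let $a_k^t = \EE V_k^t$. By completeness, $\sum_k g_k^t = W(x^t) - W(x^{t-1})$. Summing the identity $\EE g_k^t = a_k^t - \delta_k a_k^{t+1}$ over $k$ and over $t \leq T$ gives
\[
\sum_k (1 - \delta_k) \sum_{t=1}^T a_k^t = \EE\big[W(x^T) - W(x^0)\big] + \sum_k \delta_k \big(a_k^{T+1} - a_k^1\big).
\]
The right side is bounded in $T$, and the terms on the left are non-negative.
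\end{proof}

Lemma~\ref{vanish} holds for every admissible method. It says that the gains die out, but not that the motion does. For that we need the graph.

\begin{theorem} \label{acyclic}
Let $z$ be admissible with an acyclic graph, and let $W$ be strictly concave on $\widehat X$ in each $x_k$ separately. In every equilibrium, almost surely $x^t - x^{t-1} \to 0$, and at each limit point of $(x^t)$ no agent can increase $W$ by changing its own action. In particular, $z$ is efficient for the partition.
\end{theorem}
\begin{proof}
Write $\Delta^t = x^t - x^{t-1}$. By (\ref{rep}), the functions $Z_k(r,s,f)$ are uniformly continuous on $X \times X$; let $\omega$ be a common bounded modulus of continuity. Since $Z_k(r,s,W) = Z_k(r,s,f) - c_k(s_k) + c_k(r_k)$, this quantity does not depend on the other agents' costs, and changing $s_{-k}$ by a distance $d$ changes it by at most $\omega(d)$.

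We use dominated convergence for conditional expectations \cite[Section 4.6]{Dur}: if $Y_t$ is uniformly bounded and $Y_t \to 0$ almost surely, then $\EE[Y_t \mid \FF_k^t] \to 0$ almost surely.

\smallskip
\noindent \textit{Step 1: The moves tend to zero}

Since the graph is acyclic, we may treat the agents in an order in which $l$ comes before $k$ whenever $k \to l$. Fix $k$, let $d^t = \sum_{l : k \to l} |\Delta_l^t|$, and assume inductively that $d^t \to 0$ almost surely.

For $\varepsilon > 0$, let $m(\varepsilon)$ be the minimum of $\psi_k$ on the compact set of pairs $r, s \in X$ with $|s_k - r_k| \geq \varepsilon$ and $s_l = r_l$ whenever $k \to l$. (If this set is empty, then $|\Delta_k^t| < \varepsilon$ always.) The number $m(\varepsilon)$ is positive by Lemma~\ref{halving}, and it is $\FF_k^1$-measurable because it is determined by $c_k$. On the $\FF_k^t$-measurable event $|\Delta_k^t| \geq \varepsilon$, we have $\psi_k(x^{t-1},x^t) \geq m(\varepsilon) - 3\omega(d^t)$. On the other hand, (\ref{stop}) with $y = (x_k^{t-1} + x_k^t)/2$ gives
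\[
\EE[\psi_k(x^{t-1},x^t) \mid \FF_k^t] \leq 2V_k^t - \EE[g_k^t \mid \FF_k^t] = V_k^t + \delta_k \EE[V_k^{t+1} \mid \FF_k^t].
\]
On that event, therefore,
\[
m(\varepsilon) \leq V_k^t + \delta_k \EE[V_k^{t+1} \mid \FF_k^t] + 3\, \EE[\omega(d^t) \mid \FF_k^t].
\]
The first two terms on the right are non-negative with summable expectations, so they tend to zero almost surely. The third does too. Thus the event occurs only finitely often, and $\Delta_k^t \to 0$ almost surely.

\smallskip
\noindent \textit{Step 2: Limit points are optimal for each agent}

Let $\Gamma_k(x) = \max_{y \in X_k} W(y,x_{-k}) - W(x)$, a continuous function of $x$. For $x = x^{t-1}$ the maximizer $y$ is unique, and it is determined by $c_k$ and $x^{t-1}$. We have $\Gamma_k(x^{t-1}) = Z_k(x^{t-1}, (y,x_{-k}^{t-1}), W)$, so (\ref{stop}) gives
\[
\Gamma_k(x^{t-1}) \leq V_k^t + \EE[\omega(|\Delta^t|) \mid \FF_k^t].
\]
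By Step 1 the right side tends to zero almost surely. Hence all $\Gamma_k$ vanish at every limit point $\bar x$.

It follows that $\nabla_k W(\bar x) \cdot (y_k - \bar x_k) \leq 0$ for all $k$ and all $y \in X$. In a concave economy, adding these inequalities shows that $\bar x$ is the unique maximizer of $W$.
\end{proof}

\begin{remark}
A block with one variable has no outgoing arcs. So when each agent controls one variable, every admissible method is efficient. The first assertion of the theorem then also covers multilinear $f$ with strictly convex costs, for which $W$ need not be jointly concave.
\end{remark}

\section{Methods with a cycle}

An arc $k \to l$ allows us to build into $f$ a term which vanishes on $X$ but which makes agent $l$ pay a toll to agent $k$ when both move. Around a directed cycle, the toll each agent collects for moving can exactly offset the toll it pays, while every useful move is too expensive. We first analyze such a game abstractly, and then realize it.

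\subsection{A game on triangles} \label{triangles}

Let $K$ be a triangle with vertices $v_j$, edges $e_j$ from $v_j$ to $v_{j+1}$, and barycentric coordinates $\beta_j$, where $j \in \ZZ/3$. Fix $0 < \eta \leq 1/4$, and define
\[
d_j = 1 - \beta_j, \qquad \lambda_j = \beta_{j+1} + \tfrac12 \beta_{j+2}, \qquad b = \eta\Big(1 - \sum_j \beta_j^2\Big).
\]
The quadratic $b$ has a negative definite Hessian. It vanishes at the vertices and is positive elsewhere on $K$. On $K$ we also have $b \leq \eta$, $b \leq 2\eta d_j \leq d_j$, and $0 \leq \lambda_j \leq d_j$.

A \emph{toll} is a triple of functions $S_j : K \times K \to [0,\infty)$ with the following properties.
\begin{itemize}
\item[(T1)] With $\ell = |\lambda_j(s) - \lambda_j(r)|$, we have $S_j(r,s) \leq \ell^3$, and $S_j(r,s) = 0$ if $\ell \leq 2\eta$.
\item[(T2)] $S_{j+1}(r,s) = 0$ if $d_j(r) \leq \eta$ or $d_j(s) \leq \eta$.
\item[(T3)] $S_j(v_j,v_{j+1}) = S_j(v_{j+1},v_j) = 1$.
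\end{itemize}

\begin{prop} \label{game}
Consider an economy with $N \geq 2$ agents indexed by $\ZZ/N$ whose action sets are affine copies of $K$, while any other agents have only one action. Suppose that $W(x) = \sum_k b(x_k)$ on $X$ and that, for some tolls $S^k$ and all $r, s \in X$,
\begin{equation} \label{tollform}
\begin{split}
Z_k(r,s,W) = b(s_k) - b(r_k) &+ \sum_j S_j^{k-1}(r_{k-1},s_{k-1}) \big(\beta_j(s_k) - \beta_j(r_k)\big) \\
&- \sum_j S_j^k(r_k,s_k) \big(\beta_j(s_{k+1}) - \beta_j(r_{k+1})\big).
\end{split}
\end{equation}
Then there is a pure strategy profile, which is an equilibrium for all discount factors, in which $x_k^t = v_t$ for all $k$ and $t \geq 0$. Along its path, $W(x^t) = \min_X W < \max_X W$.
\end{prop}
\begin{proof}
By (T2) and (T3), an agent that traverses $e_j$ in either direction has $S_j = 1$ and $S_{j+1} = S_{j+2} = 0$. By (T1), an agent that stands still has all $S_j = 0$. So every increment on the proposed path is $0 - 1 + 1 = 0$, and $W(x^t) = 0$.

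\smallskip
\noindent \textit{Step 1: The response to a deviation}

The agents follow the path until one of them leaves it. Let $k$ be the first to do so, breaking ties by index. From the next period on, the agents other than $k$ and $k-1$ never move again. Agent $k-1$, the \emph{guard}, acts according to a \emph{mode}, which is either an element of $\ZZ/3$ or ``off.''

In mode $j$, we have $d_j(x_k) \leq \eta$, the guard is at an endpoint of $e_j$, and it moves to the other endpoint. A period that starts on the path with all agents at $v_j$ counts as being in mode $j$. If agent $k$ moves to $s$ during a period in mode $j$, then the next mode is
\begin{itemize}
\item $j$, if $d_j(s) \leq \eta$;
\item $j+1$, if $d_{j+1}(s) \leq \eta$ and the guard has just arrived at $v_{j+1}$;
\item off, in all other cases.
\end{itemize}
The first two cases are exclusive because $d_j + d_{j+1} \geq 1$. Once the mode is off, it stays off and the guard never moves again.

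\smallskip
\noindent \textit{Step 2: A bound on one increment}

Let $\Phi = d_j(x_k) - b(x_k)$ in mode $j$, and let $\Phi = \eta - b(x_k)$ when the mode is off. Then $\Phi \geq 0$ always, and $\Phi = 0$ on the path. We claim that if agent $k$ moves from $r$ to any $s \in K$, its increment $g$ satisfies
\begin{equation} \label{super}
g \leq \Phi - \Phi',
\end{equation}
where $\Phi'$ is the next value of $\Phi$. When the mode is off, this is an equality.

In mode $j$, formula (\ref{tollform}) gives
\[
g = b(s) - b(r) + d_j(r) - d_j(s) + P,
\]
where $P$ is the last term of (\ref{tollform}), including its sign. Agent $k+1$ either stands still or traverses $e_j$, and $S_{j+1}^k(r,s) = 0$ by (T2). Hence $P$ is $0$ or $\pm S_j^k(r,s)$. The plus sign occurs only if agent $k+1$ moves from $v_j$ to $v_{j+1}$. In that case the guard does too, since either the period started on the path or $N = 2$ and agent $k+1$ is the guard.

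Put $\rho = \Phi' + b(s)$. Then (\ref{super}) says that $\rho \leq d_j(s) - P$. The rule for the next mode always gives $\rho \leq d_j(s)$, so the claim holds if $P \leq 0$.

Suppose that $P > 0$, and write $\lambda = \lambda_j(s)$. Since $0 \leq \lambda_j(r) \leq \eta$, property (T1) gives $\lambda > 2\eta$ and $P \leq \lambda^3$. Then $d_j(s) > \eta$ and the guard arrives at $v_{j+1}$, so $\rho = \min(d_{j+1}(s), \eta)$. Now
\[
d_j(s) - P \geq \lambda(1+\lambda)(1-\lambda) + \tfrac12 \beta_{j+2}(s) \qquad \text{and} \qquad d_{j+1}(s) = (1 - \lambda) + \tfrac12 \beta_{j+2}(s).
\]
If $\lambda \geq 2/3$, then $\lambda(1+\lambda) > 1$, so $d_j(s) - P \geq d_{j+1}(s)$. If $2\eta < \lambda < 2/3$, then $d_j(s) - P \geq \frac59 \lambda > \eta$. This proves (\ref{super}).

\smallskip
\noindent \textit{Step 3: No deviation is profitable}

Since $\Phi' \geq 0$, inequality (\ref{super}) implies $g \leq \Phi - \delta_k \Phi'$. Start from any period on the path and sum these inequalities with discounting. Every strategy of agent $k$ yields a discounted sum of increments that is at most $0$, and following the path yields exactly $0$. By (\ref{increments}), the profile is an equilibrium.
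\end{proof}

\subsection{Realizing the game}

\begin{theorem} \label{cyclic}
Let $z$ be admissible and block-symmetric, and suppose that its graph has a directed cycle. Then there are a concave economy with zero costs and a pure strategy profile, which is an equilibrium for all discount factors, such that $W(x^t) = \min_X W < \max_X W$ for all $t$. Consequently, a block-symmetric admissible method is efficient for a partition if and only if its graph is acyclic.
\end{theorem}
\begin{proof}
Index the agents on a simple directed cycle by $\ZZ/N$, so that $k \to k+1$. Each of them has at least two variables. Select two for each such agent and fix all other variables at $0$. We now write $x_k$ for the selected pair.

Let $\nu_k$ be the joint law, under $\mu_h$ for $h \in B_{k+1}$, of the two coordinates $(u,u')$ that correspond to $x_k$. By block symmetry and Lemma~\ref{measures}, $\nu_k$ does not depend on $h$ or on the selection, and it is invariant under exchanging $u$ and $u'$. Because $k \to k+1$, it is not concentrated on $u = u'$. So we may choose $0 < \eta \leq 1/4$ with $\nu_k(u - u' > 2\eta) > 0$ for all $k$. Define
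\[
\varphi_k(q) = C_k (q - 2\eta)_+^3, \qquad \text{with } C_k > 0 \text{ chosen so that } \int \varphi_k(u - u')\, d\nu_k = 1.
\]

\smallskip
\noindent \textit{Step 1: The economy}

In the plane with coordinates $(y,y')$, let $K$ have vertices $v_0 = (0,0)$, $v_1 = (1,\eta)$, and $v_2 = (\eta,1)$. Take $X_k = K$. Define $\xi_j$, $\xi_j'$, and $q_j = \xi_j - \xi_j'$ as follows.
\[
\begin{array}{c|c|c|c}
j & \xi_j & \xi_j' & q_j \\ \hline
0 & y & y'/\eta & y - y'/\eta \\
1 & (y' - \eta)/(1-\eta) & (1-y)/(1-\eta) & (y + y' - 1 - \eta)/(1-\eta) \\
2 & 1 - y/\eta & 1 - y' & y' - y/\eta
\end{array}
\]
Each of $\xi_j$ and $\xi_j'$ depends on a single coordinate, equals $0$ at $v_j$, and equals $1$ at $v_{j+1}$. At $v_{j+2}$ we have $\xi_j < \frac12 < \xi_j'$. Therefore $q_j \leq 0$ on $K$, and $\lambda_j$ is a convex combination of $\xi_j$ and $\xi_j'$. Set
\[
W = f = \sum_k b(x_k) + \sum_{k,j} \Big[\varphi_k\big(q_j(x_k)\big)\, \beta_j(x_{k+1}) - M \big(q_j(x_k)\big)_+^3\Big].
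\]
The first sum has a constant negative definite Hessian. By Lemma~\ref{penalty}, $W$ is strictly concave on $\widehat X$ when $M$ is large. The second sum vanishes on $X$.

\smallskip
\noindent \textit{Step 2: The attributions}

For $r, s \in K$, put
\[
S_j^k(r,s) = \int \varphi_k\Big(q_j\big(r + (u,u') \odot (s-r)\big)\Big)\, d\nu_k.
\]
Consider a move between two points $r, s$ of $X$. By (\ref{rep}), the term $\varphi_k(q_j(x_k)) \beta_j(x_{k+1})$ gives agent $k+1$ the attribution $S_j^k(r_k,s_k) (\beta_j(s_{k+1}) - \beta_j(r_{k+1}))$. The term vanishes at $r$ and at $s$, so by completeness and \DUM it gives agent $k$ the negative of this amount. Each term containing $M$ depends on one block and vanishes on $X$, so it contributes nothing to any agent. This proves (\ref{tollform}).

\smallskip
\noindent \textit{Step 3: The functions $S_j^k$ form a toll}

Fix $r, s \in K$ and let $\Delta$ denote the change of an affine function from $r$ to $s$. Let $a$ and $a'$ be the entries of $(u,u')$ for the coordinates on which $\xi_j$ and $\xi_j'$ depend. The value of $q_j$ at $r + (u,u') \odot (s-r)$ is
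\[
q_j(r) + a \Delta\xi_j - a' \Delta\xi_j' = \big[q_j(r) + a' \Delta q_j\big] + (a - a') \Delta\xi_j = \big[q_j(r) + a \Delta q_j\big] + (a - a') \Delta\xi_j'.
\]
Both brackets are values of $q_j$ on the segment from $r$ to $s$, so they are at most $0$. Taking a convex combination, the value is at most $(a - a') \Delta\lambda_j$, with equality if $r$ and $s$ lie on $e_j$. Since $\varphi_k$ is non-decreasing and $\nu_k$ is symmetric,
\[
S_j^k(r,s) \leq \int \varphi_k\big(\ell (u - u')\big)\, d\nu_k, \qquad \ell = |\Delta\lambda_j| \leq 1,
\]
again with equality on $e_j$. This gives (T3). It gives (T1) because $\varphi_k(\ell q) \leq \ell^3 \varphi_k(q)$ and $|u - u'| \leq 1$.

For (T2), it suffices to show that $q_{j+1} \leq 2\eta$ on the box $[r,s]$ when $d_j(r) \leq \eta$, since the box is symmetric in $r$ and $s$. As $q_{j+1}$ is affine and is at most $0$ at $r$ and $s$, we need only check the two corners that take one coordinate from $r$ and one from $s$.
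\begin{itemize}
\item For $j = 0$, both coordinates of $r$ are at most $\eta$. So $y + y' \leq 1 + \eta$ and $q_1 \leq 0$ at both corners.
\item For $j = 1$, the point $r$ has $y \geq 1 - \eta$ and $y' \leq 2\eta$. At the corner that takes $y'$ from $r$, we get $q_2 \leq 2\eta$. At the other, $q_2 \leq 1 - (1-\eta)/\eta < 0$.
\item The case $j = 2$ follows from the case $j = 1$ by exchanging the coordinates.
\end{itemize}
Proposition~\ref{game} now gives the equilibrium, and Theorem~\ref{acyclic} gives the final assertion.
\end{proof}

\begin{remark}
By (\ref{super}), on the path of this equilibrium each action is a best reply in the one-period game. For myopic agents, no threats are needed.
\end{remark}

\section{The Aumann-Shapley method}

\subsection{Main result}

\begin{theorem} \label{unique}
The Aumann-Shapley method is efficient for every partition. Any other admissible anonymous method is efficient for a partition if and only if at most one block has more than one variable.

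In particular, for $n \geq 4$ the Aumann-Shapley method is the unique method that satisfies \DUM, \ADD, \CON, \ASI, and \ANON and is efficient for every partition. For $n \leq 3$, every admissible method is efficient for every partition.
\end{theorem}
\begin{proof}
The graph of the Aumann-Shapley method has no arcs. If at most one block has more than one variable, as is automatic for $n \leq 3$, then the graph of any admissible method has all its arcs leaving one vertex. In both cases Theorem~\ref{acyclic} applies.

Now let $z$ be admissible, anonymous, and different from Aumann-Shapley, and suppose that two blocks each have at least two variables. By Lemma~\ref{nowitness}, $z$ has a witness. By \ANON, every triple of distinct variables is then a witness. The two blocks are therefore joined by arcs in both directions, and Theorem~\ref{cyclic} applies.
\end{proof}

\subsection{Methods that are not anonymous}

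The last method of Example~\ref{ex:graphs} is efficient for every partition, so \ANON cannot simply be deleted from Theorem~\ref{unique}. However, only a bounded number of variables can be treated exceptionally.

\begin{theorem} \label{noanon}
Let $n \geq 18$, and let $z$ be an admissible method that is efficient for every partition. Then there is a set $E$ of at most $15$ variables such that $z$ agrees with the Aumann-Shapley method on every function that does not depend on the variables in $E$.
\end{theorem}
\begin{proof}
Take a maximal family of pairwise disjoint witnesses. If it has at most five members, let $E$ be their union. The complement of $E$ has at least three variables and contains no witness, so Lemma~\ref{nowitness} finishes the proof.

Otherwise there are six disjoint witnesses, and we show that $z$ is not efficient for some partition into two blocks. Label the witnesses $(i_{kj}, i'_{kj}; h_{k+1,j})$, with $k \in \ZZ/2$ and $j \in \ZZ/3$. Give agent $k$ the nine variables $i_{kj}$, $i'_{kj}$, $h_{kj}$. Assign the remaining variables arbitrarily and fix them at $0$.

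Take $\eta = 1/4$ in Subsection~\ref{triangles}, and let $X_k$ be the image of $K$ under the injective affine map
\[
x_{h_{kj}} = \beta_j, \qquad x_{i_{kj}} = x_{i'_{kj}} = \lambda_j \qquad (j \in \ZZ/3).
\]
Extend $b$ from the plane of $X_k$ to a quadratic $b_k$ in the nine variables with negative definite Hessian. For instance, compose $b$ with the orthogonal projection to that plane and subtract the squared distance to the plane.

Let $q_{kj}(x) = x_{i_{kj}} - x_{i'_{kj}}$, and abbreviate $\mu_{h_{k+1,j}}$ by $\mu^{kj}$. The essential supremum $\theta_{kj}$ of $|q_{kj}(u)|$ under $\mu^{kj}$ is positive by the definition of a witness. Let $\varphi_{kj}(q)$ be the multiple of $(|q| - \frac34 \theta_{kj})_+^3$ for which $\int \varphi_{kj}(q_{kj}(u))\, d\mu^{kj} = 1$. With zero costs, set
\[
W = f = \sum_k b_k(x_k) + \sum_{k,j} \Big[\varphi_{kj}\big(q_{kj}(x)\big)\, x_{h_{k+1,j}} - M |q_{kj}(x)|^3\Big].
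\]
By Lemma~\ref{penalty}, applied to both $q_{kj}$ and $-q_{kj}$, the economy is concave for large $M$. The second sum vanishes on $X$. As in Step 2 of the proof of Theorem~\ref{cyclic}, we obtain (\ref{tollform}) with
\[
S_j^k(r,s) = \int \varphi_{kj}\big(\ell\, q_{kj}(u)\big)\, d\mu^{kj}, \qquad \ell = |\lambda_j(s) - \lambda_j(r)|.
\]
This equals $1$ for $\ell = 1$, is at most $\ell^3$, and vanishes for $\ell \leq 3/4$. So (T1) and (T3) hold. At a point of $K$ with $d_j \leq 1/4$, we have
\[
\big|\lambda_{j+1} - \tfrac12\big| = \tfrac12 |\beta_{j+2} - \beta_{j+1}| \leq \tfrac18.
\]
Hence $\lambda_{j+1}$ changes by at most $5/8$ on any move to or from such a point, and (T2) holds. Proposition~\ref{game} gives an equilibrium that does not converge to the optimum, a contradiction.
\end{proof}

We do not know the best bound on $|E|$, or whether Theorem~\ref{cyclic} holds without block symmetry.

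\subsection{Cubic functions and cartels}

The examples so far use triangular action sets. Suppose instead that several agents, each with one variable, form a cartel that maximizes the sum of their payoffs. The cartel acts as a single agent whose action set is a box. The next theorem shows that, with ten variables, this situation already singles out the Aumann-Shapley method.

\begin{theorem} \label{cubic}
Let $n \geq 10$, and let $z$ be an admissible anonymous method other than Aumann-Shapley. There are a partition and a concave economy, in which $f$ is a cubic polynomial, costs are zero, and every $X_k$ is a box, together with a pure strategy profile that is an equilibrium for all discount factors and satisfies $W(x^t) \leq \max_X W - 1$ for all $t$.
\end{theorem}
\begin{proof}
By Lemma~\ref{nowitness} and \ANON, the number $\sigma = \int (u_i - u_{i'})^2\, d\mu_h$ is positive and is the same for all distinct $i, i', h$. Also $\int u_i\, d\mu_h = 1/2$ for $i \neq h$, by \ANON and completeness for the function $x_i x_h$.

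\smallskip
\noindent \textit{Step 1: The economy and the path}

Four agents $k \in \ZZ/4$ each choose a pair in $[0,1]^2$. Let $p_k$ be the average of the pair and $q_k$ its difference. A fifth agent chooses $a \in [-H,H]^2$, and any other variables are fixed at $0$. With $(\alpha_1,\alpha_2,\alpha_3) = (-1,-2,1)$, set
\begin{align*}
f_0 &= \frac{2}{\sigma} \sum_k \sum_{j=1}^3 \alpha_j\, q_k^2\, p_{k+j} + \sum_k p_k(1 - p_k) - M \sum_k q_k^2, \\
W = f &= f_0 + a_1 \Big(\sum_k p_k - 1\Big) + a_2 \sum_k q_k - M|a|^2.
\end{align*}
The Hessian of $f$ in the variables $p$ is $-2I$. Its Hessian in the variables $(q,a)$ is $-2MI$ plus a matrix that is bounded on $X$ independently of $M$ and $H$, and the mixed entries are bounded in the same way. So $f$ is strictly concave on $X$ for large $M$. Fix such an $M \geq 16/\sigma$. Then let $H$ be twice the maximum norm of the gradient of $f_0$, taken in the coordinates $(p,q)$.

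On the proposed path, $q = 0$ and $a = 0$, while in period $t$ we have $p_k = 1$ for $k \equiv t \pmod 4$ and $p_k = 0$ otherwise. Thus $W(x^t) = 0$. At $q = 0$, $a = 0$, and $p_k \equiv 1/2$, we have $W = 1$.

\smallskip
\noindent \textit{Step 2: One-period deviations}

By cyclic symmetry, consider the period in which the path changes $p$ by $D = (D_0,\ldots,D_3) = (-1,1,0,0)$. Suppose that agent $k \in \ZZ/4$ changes $p_k$ by $\lambda$ and $q_k$ by $\zeta$, while the others follow the path. Thus $\lambda \in [-1,0]$ for $k = 0$, and $\lambda \in [0,1]$ otherwise.

At the point of the box with parameter $u$, we have $q_k = \lambda(u_i - u_{i'}) + \zeta(u_i + u_{i'})/2$, where $i$ and $i'$ are the variables of agent $k$. For $h \notin B_k$, symmetry gives $\int q_k^2\, d\mu_h = \sigma\lambda^2 + \gamma\zeta^2$ with $\gamma \in [0,1]$. So the term $q_k^2 p_l$ gives agent $l$ the amount $(\sigma\lambda^2 + \gamma\zeta^2) D_l$. By completeness it gives agent $k$ the amount $-\sigma\lambda^2 D_l$, up to an error of at most $2\zeta^2$. In the same way, $q_l^2 p_k$ gives agent $k$ the amount $\sigma D_l^2 \lambda$. The terms containing $a$ give it nothing. Since $M \geq 16/\sigma$, its increment is at most
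\[
2(A_k \lambda - C_k \lambda^2) + |\lambda|(1 - |\lambda|), \qquad A_k = \sum_{l \neq k} \alpha_{k-l} D_l^2, \quad C_k = \sum_{l \neq k} \alpha_{l-k} D_l,
\]
with equality when $\zeta = 0$. For $k = 0, 1, 2, 3$, the pair $(A_k,C_k)$ is $(1,-1)$, $(-1,-1)$, $(-3,3)$, $(-1,-1)$. In each case $A_k \lambda - C_k \lambda^2 \leq -|\lambda|(1 - |\lambda|)$. So the increment is at most $0$, and it equals $0$ on the path.

\smallskip
\noindent \textit{Step 3: The response to a deviation}

Suppose that agent $k \in \ZZ/4$ leaves the path, producing the profile $\bar x$. The other three pairs then stop moving. The fifth agent alternates forever between $a = 2\tau$ and $a = 0$, where $-\tau$ is the gradient of $f_0$ in $(p_k,q_k)$ at $\bar x$. Because $\int u_i\, d\mu_h = 1/2$, each later increment of agent $k$ is the change in
\[
f_0(x_k, \bar x_{-k}) + \tau_1 p_k + \tau_2 q_k.
\]
This function of $x_k$ is concave with zero gradient at $\bar x_k$. Thus every partial sum of these increments is at most $0$. A discounted sum is a weighted average of partial sums, so it is at most $0$ too. With Step 2, no deviation by agent $k$ is profitable.

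Deviations by the fifth agent are ignored. The affine functions $\sum_k p_k - 1$ and $\sum_k q_k$ vanish at the midpoint of every step of the path. So its increments are the changes in $-M|a|^2$, whose partial sums are again at most $0$.
\end{proof}

\begin{remark}
The degree cannot be lowered. A quadratic polynomial is the sum of a multilinear function and an additively separable one. On that class, every admissible anonymous method coincides with Aumann-Shapley \cite[Section 4]{SuSu}, so for such $f$ all these methods induce the same game (\ref{pay}). The choice of method can matter for incentives only outside the class identified by Sun and Sundararajan, and there it matters already in degree three.
\end{remark}

\appendix

\section{Technical results} \label{technical}

\begin{proof}[Proof of Lemma~\ref{measures}]
Let $\Lambda(f) = z_i(0,\one,f)$. By \ADD, $\Lambda$ is linear over the rationals. By \DUM and completeness, $\Lambda(x_i) = 1$. Let $\|\cdot\|$ be the supremum norm on $[0,1]^n$. For every rational $a \geq \|\partial_i f\|$, both functions $a x_i \pm f$ are non-decreasing in $x_i$ on the cube, so \CON gives $|\Lambda(f)| \leq a$. Hence $|\Lambda(f)| \leq \|\partial_i f\|$.

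It follows that $\Lambda$ is real-linear and depends only on the restriction of $\partial_i f$ to the cube. These restrictions include all polynomials, so they are dense in $C([0,1]^n)$. Thus $\Lambda$ determines a functional of norm one on $C([0,1]^n)$ which takes the value $1$ on the constant $1$. By the Riesz representation theorem, it is integration against a unique probability measure $\mu_i$.

Applying \ASI with $T(u) = r + u \odot (s-r)$ gives (\ref{rep}). For a function $g(x_i)$ of one variable, \DUM and completeness give $\int g'(u_i)\, d\mu_i = g(1) - g(0)$, so $u_i$ is uniform. The statement about permutations follows from the uniqueness of the measures.
\end{proof}

\begin{lemma} \label{penalty}
Let $q$ and $a$ be affine functions on $\RR^n$, and let $c, \varepsilon > 0$. On any given compact set, the Hessian of the $C^2$ function $(q - c)_+^3\, a - M q_+^3$ is at most $\varepsilon I$ for all sufficiently large $M$.
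\end{lemma}
\begin{proof}
Where $q \leq c$, the first term has zero Hessian and the second is concave. Where $q > c$, take a unit vector and let $\theta$ be the derivative of $q$ in its direction. The second derivative of the function in this direction is at most $C(\theta^2 + |\theta|) - 6Mc\theta^2$, with $C$ independent of $M$. For $6Mc > C$ this is at most $C^2 / (4(6Mc - C))$, which tends to $0$ as $M \to \infty$.
\end{proof}

\end{document}
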